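# Graph-Structured Sparse Optimization with Arbitrary Convex Costs: A Sharp Cone Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected subgraph detection can be posed as minimizing a cost function $f$ over vectors supported on a connected set of at most $k$ nodes. Zhou and Chen proved geometric convergence for this problem when the restricted curvature of $f$ has nearly equal upper and lower bounds. We remove the upper bound altogether. For every convex cost and every graph, we give a polynomial-time algorithm that returns a connected subgraph with at most $3k$ nodes. Its estimation error is at most six times the radius of a sublevel set of $f$ inside a fixed cone, up to any prescribed accuracy. Neither the factor six nor the output size depends on a condition number. We also determine how narrow the cone can be. Every aperture above $2$ can be handled with polynomially many evaluations of $f$, and in polynomial time on trees. Every aperture below $2$ requires exponentially many evaluations, even on trees.

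## I. Introduction

In outbreak detection, imaging and network monitoring, the unknown vector is indexed by the nodes of a graph $\mathbb G=([n],\mathbb E)$, and its nonzero entries form one small connected region. Estimating it leads to the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad \operatorname{supp}(x)\in\mathbb M:=\{S\subseteq[n]: |S|\le k,\ S\text{ connected}\}.\tag{1}$$

There are two established approaches to such problems. 1) **Norm-based methods** need only a lower bound on the curvature of $f$ over a cone [10], but the natural norm for $\mathbb M$ has an NP-hard dual [12]. 2) **Projection-based methods** can use approximate projections onto $\mathbb M$ [2], but their analysis also needs an upper bound on the curvature.

The main theorem of Zhou and Chen [1] is of the second kind. It assumes a two-sided condition, weak restricted strong convexity (WRSC), with parameter $\delta$. It states that the iterates of Graph-IHT and Graph-GHTP satisfy

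$$\|x^{i+1}-x\|\le\alpha\|x^i-x\|+\beta\|\nabla_If(x)\|\tag{2}$$

for feasible $x$. Here $I$ is the worst connected set of $8k$ nodes, and the output has up to $5k$ nodes. The rate $\alpha$ is below one only if $\delta$ is small and the head projection is boosted. A later analysis [5] reaches $\delta\le0.0527$ for least squares with an ideal head projection. For plain and group sparsity, any finite restricted condition number is allowed, at the price of a support that grows with it [6], [7], [8].

Our contributions are the following.

- **A one-sided convergence theorem.** Suppose $f$ is convex and grows quadratically at $x$, with modulus $\mu$, along a cone of aperture $4$. We obtain (2) with $\alpha=3/4$, $\beta=5/\mu$ and $|I|\le k$ (Theorem III.1). No smoothness or differentiability is needed. The hypothesis follows from WRSC with any $\delta<1$ at order $O(k/(1-\delta))$.
- **A guarantee with no curvature assumption.** For every convex $f$, a polynomial-time algorithm returns at most $3k$ connected nodes. Its error is bounded by the geometry of the sublevel sets of $f$ (Theorems III.4 and III.5).
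- **The exact threshold.** The aperture can be lowered to any value above $2$ with polynomially many evaluations of $f$. Below $2$, exponentially many are necessary (Theorem III.7).

These algorithms need convexity, and their running time is polynomial rather than nearly linear. For smooth costs, including nonconvex ones under WRSC, Theorem III.8 restores nearly linear iterations with larger constants.

Section II sets up the problem, and Section III gives the algorithms and their analysis. Section IV treats regression, Section V discusses related work, and Section VI concludes.

## II. Problem Formulation

We count the empty set as a member of $\mathbb M$. Let $\mathbb M^q$ be the family of unions of $q$ members of $\mathbb M$. Let $\mathcal X$ be the set of vectors whose support is contained in a member of $\mathbb M$. We write $\|\cdot\|$ for the Euclidean norm, and $x_S$ for $x$ with its entries outside $S$ set to zero. The model defines a pair of mutually dual norms [11]:

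$$\|g\|_*=\max_{S\in\mathbb M}\|g_S\|,\qquad \|h\|_{\mathbb M}=\min\Big\{\sum_j\|h_j\|:\ h=\sum_jh_j,\ h_j\in\mathcal X\Big\}.$$

By Cauchy–Schwarz,

$$\|h\|_1\le\sqrt k\,\|h\|_{\mathbb M},\qquad\text{and}\qquad \|h\|_{\mathbb M}\le\sqrt q\,\|h\|\ \text{ if }\operatorname{supp}(h)\subseteq S\in\mathbb M^q.\tag{3}$$

We also use a covering fact:

$$\text{a tree with $e$ edges is covered by }\max\{1,\lceil 2e/k\rceil\}\text{ members of }\mathbb M.\tag{4}$$

To see this, list the $2e$ node visits of a closed walk around the tree, and cut the list into runs of at most $k$ visits.

### A. Relaxations of the sparsity model

For $y\in\mathbb R^n$ and a fractional support $p\in[0,1]^n$, define

$$W(y,p)=\sum_v y_v^2\Big(\frac1{p_v}-1\Big).$$

A term is $0$ if $y_v=0$, and $+\infty$ if $p_v=0\ne y_v$. All terms are nonnegative, and $W(x,\mathbf 1_S)=0$ when $\operatorname{supp}(x)\subseteq S$. The function $W$ is not convex. However, for each fixed $z$,

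$$W(y,p)+\|y-z\|^2=\sum_v y_v^2/p_v-2\langle y,z\rangle+\|z\|^2\tag{5}$$

is jointly convex in $(y,p)$.

We let $p$ range over one of two polytopes.

- The **exact polytope** is $P_0=\operatorname{conv}\{\mathbf 1_S:S\in\mathbb M\}$. For it we set $(\rho,\sigma,k')=(1,1,k)$.
- The **cut relaxation** $P_1$ consists of those $p\in[0,1]^n$ for which some $a\in\mathbb R_+^n$ and $w\in\mathbb R_+^{\mathbb E}$ satisfy
$$a([n])\le1,\qquad w(\mathbb E)\le k-1,\qquad a(U)+w(\partial U)\ge p_v\quad\text{for all }v\in U\subseteq[n].$$
Here $\partial U$ is the set of edges leaving $U$, and $a(\cdot)$, $w(\cdot)$ denote sums. For it we set $(\rho,\sigma,k')=(5,6,3k)$.

**Lemma II.1.** *Let $P\in\{P_0,P_1\}$.*

(a) *$\mathbf 1_S\in P$ for all $S\in\mathbb M$.*

(b) *$\sum_vp_vg_v^2\le\rho\|g\|_*^2$ for all $p\in P$ and $g\in\mathbb R^n$.*

(c) *For every $y$ and every rational $p\in P$, some connected set $S=\mathrm{Round}(y,p)$ satisfies $|S|\le k'$ and $\|y-y_S\|^2\le\sigma W(y,p)$.*

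(d) *Linear optimization over $P$ and the rounding in (c) take polynomial time if $P=P_1$, or if $P=P_0$ and $\mathbb G$ is a tree.*

The proof uses the packing theorem of Bang-Jensen, Frank and Jackson [14], in the weighted polynomial-time form of Post and Swamy [15]:

> Let a digraph have a root $o$ and rational arc capacities. Suppose that at every other node the incoming capacity is at least the outgoing capacity. Then one can compute in polynomial time an explicit distribution on out-trees rooted at $o$, not necessarily spanning, with two properties. Each arc is used with probability at most its capacity. Each node $v$ is covered with probability at least the smaller of $1$ and the minimum $o$–$v$ cut value.

*Proof.* For $P_0$, parts (a) and (b) are immediate. Write $p=\mathrm E\,\mathbf 1_S$ for a random $S\in\mathbb M$. Then $\mathrm E\|y-y_S\|^2=\sum_v(1-p_v)y_v^2\le W(y,p)$, so the best $S\in\mathbb M$ satisfies (c). On a tree, dynamic programming over subtree sizes finds a member of $\mathbb M$ of maximum weight, which gives (d).

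For $P_1$, part (a) follows by putting $a=1$ on one node of $S$ and $w=1$ on a spanning tree of $S$. The constraints can be separated by minimum cuts, so linear optimization takes polynomial time.

Let $p\in P_1$ be rational, with rational witness $(a,w)$. Add a root $o$ and arcs $(o,v)$ of capacity $a_v$. Replace each edge $e$ by two opposite arcs of capacity $w_e$. Apply the packing theorem and delete $o$. This gives a random forest $F$, with $c(F)$ trees and $e(F)$ edges, such that

$$\Pr(v\in F)\ge p_v,\qquad \mathrm E\,c(F)\le1,\qquad \mathrm E\,e(F)\le2(k-1).$$

By (4), $F$ is covered by at most $c(F)+2e(F)/k$ members of $\mathbb M$. Hence $\sum_vp_vg_v^2\le\mathrm E\|g_F\|^2\le5\|g\|_*^2$. The vertices of $P_1$ are rational, so (b) follows.

Call $F$ good if $c(F)\le1$ and $e(F)<3k$. A good forest is connected, possibly empty, and has at most $3k$ nodes. Let $\pi=\Pr(F=\emptyset)$. From $\mathrm E\,c(F)\le1$ we get $\Pr(c(F)\ge2)\le\pi$. Markov's inequality gives $\Pr(e(F)\ge3k)\le2/3$. So $F$ is good with probability at least $\max\{\pi,1/3-\pi\}\ge1/6$. Since $\mathrm E\|y-y_F\|^2\le W(y,p)$, some good forest in the computed list satisfies (c). ∎

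### B. Problem statement

The **cone of aperture** $\gamma\ge1$ is

$$\mathcal C_\gamma=\{h:\|h\|_{\mathbb M}\le\gamma\|h\|\}.$$

**Definition II.2.** The *resolution* of $f$ at $x$, with tolerance $\tau\ge0$, is

$$r_\gamma(x,\tau)=\sup\{\|h\|:\ h\in\mathcal C_\gamma,\ f(x+h)\le f(x)+\tau\}.$$

By (3), an exact minimizer of $f$ over $\mathcal X$ lies within $r_{\sqrt2}(x,0)$ of every $x\in\mathcal X$. We ask for which $\gamma$ an efficient algorithm can achieve error $O(r_\gamma(x,\tau))$.

**Definition II.3.** The function $f$ has *$(\gamma,\mu)$-cone growth* at $x$, where $\mu>0$, if

$$f(x+h)\ge f(x)+\langle\nabla f(x),h\rangle+\tfrac\mu2\|h\|^2\qquad\text{for all }h\in\mathcal C_\gamma .$$

For nonsmooth $f$, the symbol $\nabla f(x)$ denotes a fixed subgradient.

Under cone growth, every $h$ in Definition II.2 satisfies $\frac\mu2\|h\|^2\le\gamma\|\nabla f(x)\|_*\|h\|+\tau$. Therefore

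$$r_\gamma(x,\tau)\le\frac{2\gamma}\mu\|\nabla f(x)\|_*+\sqrt{2\tau/\mu}.\tag{6}$$

For comparison, $f$ satisfies *$(\xi,\delta)$-WRSC on $\mathbb M^q$*, where $\xi>0$ and $0\le\delta<1$, if

$$\|y-z-\xi(\nabla f(y)-\nabla f(z))_S\|\le\delta\|y-z\|$$

whenever $y$ and $z$ are supported in $S\in\mathbb M^q$.

In [1] this condition is stated for connected sets, but the proofs apply it to unions of three connected sets. Unions are indeed needed. For two distant nodes $u,v$, take $f(y)=\frac12(y_u+y_v-1)^2+\frac12\sum_{i\ne u,v}y_i^2$. This function has $\delta=0$ on small connected sets, yet its gradient vanishes at both unit vectors $e_u$ and $e_v$.

## III. Algorithms

Fix $P\in\{P_0,P_1\}$ and an aperture $\gamma$ such that

$$\theta:=\frac{\gamma^2}{1+\rho}-1>1.$$

This means $\gamma>2$ for $P_0$, and $\gamma>\sqrt{12}\approx3.46$ for $P_1$. The *default setting* is $P=P_1$ and $\gamma=4$, for which $\theta=5/3$. All computed vectors are rational.

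### A. Algorithm Graph-Prox

The first algorithm is the proximal point method for $f+\lambda W$. By (5), each of its steps is a convex program when $f$ is convex.

> **Algorithm 1 (Graph-Prox).** Input: $\lambda>0$, a tolerance $\tau$, and a number of steps $N$.
> 1. Set $x^0=0$.
> 2. For $i=0,\dots,N-1$, let $(x^{i+1},p^{i+1})$ minimize $f(y)+\lambda\big(W(y,p)+\|y-x^i\|^2\big)$ over $\mathbb R^n\times P$, to within $\tau$.
> 3. Return $\hat S=\mathrm{Round}(x^N,p^N)$ and $\hat x=x^N_{\hat S}$.

### B. Algorithm Graph-TR

The second algorithm uses (5) as a shrinking trust region. Fix $\alpha\in(\theta^{-1/2},1)$, with default value $4/5$, and put $R_i=\alpha^iR$. Step $i$ considers the program

$$\min f(y)\quad\text{s.t.}\quad p\in P,\quad W(y,p)+\|y-x^i\|^2\le R_i^2.\tag{7}$$

Let $\mathrm{OPT}_i$ be its value, taken to be $+\infty$ if it is infeasible. An *admissible answer* is either a correct report of infeasibility, or a pair $(y,p)\in\mathbb R^n\times P$ with

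$$\|y-x^i\|\le R_i,\qquad W(y,p)\le\theta R_{i+1}^2,\qquad f(y)\le\mathrm{OPT}_i+\tau.\tag{8}$$

Since $\theta R_{i+1}^2>R_i^2$, this leaves room for numerical error.

> **Algorithm 2 (Graph-TR).** Input: a radius $R$, a tolerance $\tau$, and a number of steps $N\ge1$.
> 1. Set $x^0=p^0=0$.
> 2. For $i=0,\dots,N-1$, compute an admissible answer to (7). If it is a report of infeasibility, leave the loop. Otherwise call it $(x^{i+1},p^{i+1})$.
> 3. For the last pair $(x^m,p^m)$, return $\hat S=\mathrm{Round}(x^m,p^m)$ and $\hat x=x^m_{\hat S}$.

### C. Relations between Graph-Prox and Graph-TR

Graph-Prox is the penalized form of Graph-TR. It needs the modulus $\mu$ and yields a recursion of the form (2). Graph-TR needs a bound on $\|x\|$, but no modulus and no noise level. Unlike the algorithms of [1], both allow dense iterates and round only once.

### D. Theoretical Analysis of Graph-Prox

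**Theorem III.1.** *Let $f$ be convex, with $(\gamma,\mu)$-cone growth at $x\in\mathcal X$, and let $\lambda=\mu/(2\theta)$. The iterates of Graph-Prox satisfy*

$$\|x^{i+1}-x\|\le\frac{2(1+\rho)}{\gamma^2}\|x^i-x\|+\frac{2(\gamma^2-1-\rho)}{\gamma\mu}\|\nabla f(x)\|_*+\sqrt{2\tau/\mu}.$$

*The first coefficient is less than one. In the default setting,*

$$\|x^{i+1}-x\|\le\frac34\|x^i-x\|+\frac5\mu\|\nabla f(x)\|_*+\sqrt{2\tau/\mu}.$$

*Rounding $x^{i+1}$ multiplies the bound by at most $\sqrt{(1+\sigma)(1+\theta)}$.*

The proof rests on a lemma which says that $W$ supplies the curvature in all directions outside the cone.

**Lemma III.2.** *Let $x\in\mathcal X$, $p\in P$ and $h=y-x$. Then*

$$\|h\|_{\mathbb M}^2\le(1+\rho)\big(\|h\|^2+W(y,p)\big).\tag{9}$$

*Consequently, $h\in\mathcal C_\gamma$ or $W(y,p)>\theta\|h\|^2$.*

*Proof.* We may assume that $W(y,p)$ is finite. Let $S\in\mathbb M$ contain $\operatorname{supp}(x)$, so that $h_{S^c}=y_{S^c}$. If $\|g\|_*\le1$, then Cauchy–Schwarz and Lemma II.1(b) give

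$$\langle g,h_{S^c}\rangle^2\le\Big(\sum_vp_vg_v^2\Big)\sum_{v\notin S}\frac{y_v^2}{p_v}\le\rho\big(\|h_{S^c}\|^2+W(y,p)\big).$$

By duality, $\|h\|_{\mathbb M}\le\|h_S\|+\sqrt\rho\,\big(\|h_{S^c}\|^2+W(y,p)\big)^{1/2}$. Another use of Cauchy–Schwarz gives (9). If $h\notin\mathcal C_\gamma$, the left side of (9) exceeds $\gamma^2\|h\|^2$, which proves the last claim. ∎

*Proof of Theorem III.1.* Write $(y,p)=(x^{i+1},p^{i+1})$, $h=y-x$ and $\nu=\|\nabla f(x)\|_*$. Put

$$D=f(y)-f(x)-\langle\nabla f(x),h\rangle\ge0,\qquad Z=D/\lambda+W(y,p)+\|h\|^2.$$

If $h\in\mathcal C_\gamma$, cone growth gives $D/\lambda\ge\theta\|h\|^2$. Otherwise $W(y,p)\ge\theta\|h\|^2$. Together with (9), this shows

$$(1+\theta)\|h\|^2\le Z,\qquad\|h\|_{\mathbb M}^2\le(1+\rho)Z.\tag{10}$$

Compare $(y,p)$ with $(x,\mathbf 1_S)$, where $S\in\mathbb M$ contains $\operatorname{supp}(x)$:

$$f(y)+\lambda W(y,p)+\lambda\|y-x^i\|^2\le f(x)+\lambda\|x-x^i\|^2+\tau.$$

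Expanding $y-x^i=h+(x-x^i)$ and using (10), we obtain

$$Z\le2\langle h,x^i-x\rangle-\frac{\langle\nabla f(x),h\rangle}\lambda+\frac\tau\lambda\le A\sqrt Z+\frac\tau\lambda,\qquad A=\frac{2\|x^i-x\|}{\sqrt{1+\theta}}+\frac{\nu\sqrt{1+\rho}}\lambda.$$

Hence $\sqrt Z\le A+\sqrt{\tau/\lambda}$. Dividing by $\sqrt{1+\theta}$ and substituting $\lambda$ and $\theta$ gives the stated bound. After rounding, the error is at most $\|h\|+\sqrt{\sigma W(y,p)}\le\sqrt{(1+\sigma)Z}$. ∎

We next compare the hypothesis with that of [1].

**Proposition III.3.** *Let $f$ be convex and differentiable, and satisfy $(\xi,\delta)$-WRSC on $\mathbb M^{2t+1}$ for an integer $t\ge1$. Put $\omega=1+(\gamma^2-1)/t$. Then $f$ has $(\gamma,\mu)$-cone growth at every $x\in\mathcal X$ in each of the following cases:*

(a) *$\delta\omega<1$ and $\mu=(1-\delta\omega)^2/\big((1+\delta)\omega\xi\big)$;*

(b) *$t\ge8(\gamma^2-1)/(1-\delta)$ and $\mu=(1-\delta)/(2\xi)$.*

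*Proof.* We use Maurey's sampling argument. Let $0\ne h\in\mathcal C_\gamma$ have an optimal decomposition $h=\sum_jh_j$. Draw the vector $\|h\|_{\mathbb M}h_j/\|h_j\|$ with probability $\|h_j\|/\|h\|_{\mathbb M}$. Let $v$ and $v'$ be independent averages of $t$ independent draws. Then

$$\mathrm Ev=h,\qquad\mathrm E\|v\|^2\le\omega\|h\|^2,\qquad\mathrm E\|v-v'\|^2\le2(\omega-1)\|h\|^2.$$

Let $\psi(u)=\xi\,[f(x+u)-f(x)-\langle\nabla f(x),u\rangle]$. The supports of $x,v,v'$ lie in one member of $\mathbb M^{2t+1}$. On that coordinate subspace, WRSC makes $\psi$ $(1-\delta)$-strongly convex and $(1+\delta)$-smooth. For $s>0$, convexity and independence give

$$\psi(h)\ge\mathrm E\big[\psi(sv)+\langle\nabla\psi(sv),v'-sv\rangle\big].\tag{11}$$

For (a), smoothness and $\psi(0)=0$ give $\psi(sv)-\langle\nabla\psi(sv),sv\rangle\ge-\frac{1+\delta}2s^2\|v\|^2$. WRSC gives $\langle\nabla\psi(sv),v'\rangle\ge s\langle v,v'\rangle-\delta s\|v\|\|v'\|$. So

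$$\psi(h)\ge\Big[s(1-\delta\omega)-\frac{1+\delta}2s^2\omega\Big]\|h\|^2.$$

Maximizing over $s$ proves (a).

For (b), take $s=1$ in (11) and symmetrize in $v,v'$:

$$\psi(h)\ge\mathrm E\psi(v)-\tfrac12\mathrm E\langle\nabla\psi(v)-\nabla\psi(v'),v-v'\rangle\ge\Big[\frac{1-\delta}2-(1+\delta)(\omega-1)\Big]\|h\|^2\ge\frac{1-\delta}4\|h\|^2.\qquad∎$$

For step sizes at most $\xi$, the rate stated in [1] is at least $4\sqrt{2\delta/(1-\delta)}$, even with exact projections. It is therefore below one only if $\delta<1/33$. In that range, part (a) with $t=1$ gives $(4,1/(64\xi))$-cone growth. The same part covers every $\delta<1/12$ on $\mathbb M^3$, with $\gamma$ slightly above $\sqrt{12}$. Part (b) covers every $\delta<1$.

The converse fails. Cone growth survives the addition of any convex function, such as $\|y\|_1$ or $\sum_ve^{y_v}$. Adding either of these destroys WRSC for all $\xi$ and $\delta$.

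### E. Theoretical Analysis of Graph-TR

**Theorem III.4.** *For every $f:\mathbb R^n\to\mathbb R$, Graph-TR returns a connected set $\hat S$ with $|\hat S|\le k'$ and a vector $\hat x$ supported in $\hat S$. Simultaneously for all $x\in\mathcal X$ with $\|x\|\le R$,*

$$\|\hat x-x\|\le C\max\{\alpha^NR,\ r_\gamma(x,\tau)\},\qquad C=1+\max\Big\{\sqrt{\sigma\theta},\ \frac1{1-\alpha}\Big\}.$$

*In the default setting, $k'=3k$ and $C=6$.*

*Proof.* Let $r=r_\gamma(x,\tau)$, and suppose that $\|x^i-x\|\le R_i$. Then $(x,\mathbf 1_S)$ is feasible in (7) for some $S\in\mathbb M$. So the algorithm does not stop at step $i$, and $f(x^{i+1})\le f(x)+\tau$.

Let $h=x^{i+1}-x$. If $h\in\mathcal C_\gamma$, then $\|h\|\le r$. Otherwise Lemma III.2 and (8) give $\theta\|h\|^2<\theta R_{i+1}^2$. We have shown that

$$\|x^i-x\|\le R_i\quad\Longrightarrow\quad\|x^{i+1}-x\|\le\max\{r,R_{i+1}\}.$$

Let $j$ be the first index in $\{1,\dots,N\}$ with $R_j<r$, or $j=N$ if there is none. By induction the algorithm reaches $x^j$, and

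$$\|x^j-x\|\le\max\{r,R_j\}=\max\{r,R_N\}.$$

By (8) and Lemma II.1(c), the remaining steps and the rounding move the iterate by at most

$$\sum_{i=j}^{m-1}R_i+\sqrt{\sigma\theta}\,R_m=\frac{R_j-R_m}{1-\alpha}+\sqrt{\sigma\theta}\,R_m\le(C-1)R_j.$$

Adding the two bounds proves the theorem. In the default setting, $C=1+\max\{\sqrt{10},5\}=6$. ∎

**Theorem III.5.** *Fix $\gamma$ and $\alpha$. Let $f$ be convex and given by an evaluation oracle. Let $B$ be a known bound on $|f|$ over the ball of radius $2R/(1-\alpha)$ about the origin, and let $\tau>0$. Then Graph-TR can be implemented with a number of evaluations polynomial in $n$, $N$ and the encoding lengths of $B,R,\tau$. Its running time is polynomial in the same quantities if $P=P_1$, or if $P=P_0$ and $\mathbb G$ is a tree.*

*Proof.* We use the ellipsoid method [16, Chapters 4 and 6]. It minimizes a Lipschitz convex function, given by an approximate evaluation oracle, over a ball or over a rational polytope with a linear optimization oracle. Its cost is polynomial in the dimension and in the encoding lengths of the domain, the Lipschitz constant and the accuracy.

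Let $\Phi(y)=\min_{p\in P}W(y,p)$. Since $\mathbf 1/n\in P$, we have $0\le\Phi(y)\le n\|y\|^2$. Replacing $p$ by $(1-\eta)p+\eta\mathbf 1/n$ multiplies $\sum_vy_v^2/p_v$ by at most $1/(1-\eta)$. It also makes this sum Lipschitz in $p$, with constant $n^2\|y\|^2/\eta^2$. So we can compute $\Phi(y)$, and a nearly optimal $p\in P$, to any accuracy.

Let $\zeta=(\theta\alpha^2-1)R_i^2/2>0$. Over the ball $\|y-x^i\|\le R_i$, minimize to within $\tau$ the function

$$f(y)+\frac{2B+\tau}\zeta\max\big\{0,\ \Phi(y)+\|y-x^i\|^2-R_i^2\big\}.\tag{12}$$

This function is convex by (5). The ball of twice the radius lies in the region where $|f|\le B$. So (12) is explicitly bounded there, which bounds its Lipschitz constant on the smaller ball. The same bound lets us round $y$ to a grid with polynomially many bits.

Next find $p\in P$ with $W(y,p)\le\Phi(y)+\zeta$. Answer $(y,p)$ if $W(y,p)\le\theta R_{i+1}^2$, and report infeasibility otherwise.

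If (7) is infeasible, either answer is admissible. If (7) is feasible, the value of (12) at $y$ is at most $\mathrm{OPT}_i+\tau$. This implies $f(y)\le\mathrm{OPT}_i+\tau$ and $\Phi(y)\le R_i^2+\zeta$. Then $W(y,p)\le R_i^2+2\zeta=\theta R_{i+1}^2$, so (8) holds.

Computing $\Phi$ and rounding use no evaluations of $f$. Lemma II.1(d) gives the claim about running time. ∎

Combining these theorems with (6), for $\tau=\mu\varepsilon^2/72$, gives the counterpart of the final guarantee in [1].

**Corollary III.6.** *Let $f$ be convex, with $(4,\mu)$-cone growth at $x\in\mathcal X$, and let $\|x\|\le R$. After $O(\log(2+R/\varepsilon))$ polynomial-time steps, Graph-TR returns $\hat x$ supported in a connected set of at most $3k$ nodes, with*

$$\|\hat x-x\|\le\frac{48}\mu\max_{S\in\mathbb M}\|\nabla_Sf(x)\|+\varepsilon.$$

This error is optimal up to the absolute constant. For $f=\frac\mu2\|\cdot\|^2$, the points $\pm te_1$ both have $\|\nabla f\|_*=\mu t$, and every estimate is at distance at least $t$ from one of them.

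Some enlargement of the subgraph is also necessary unless P = NP. For $f=\|y-\mathbf 1_T\|^2$, an output of size $k$ would decide whether the terminals $T$ lie in a tree with at most $k$ nodes.

### F. Optimality of the aperture

With $P=P_0$, Theorems III.4 and III.5 handle every $\gamma>2$ on every graph with polynomially many evaluations. Exhaustive search needs only $\gamma=\sqrt2$. The next theorem shows that $2$ is nevertheless the threshold. It also shows that growth along sparse directions, of any fixed order, cannot replace growth along the cone.

**Theorem III.7.** *Fix $1\le\gamma<2$ and an integer $q\ge1$. There are constants $c,\mu>0$ such that, for infinitely many $n$, there are a tree on $n$ nodes of maximum degree $3$, a size $k$, and a random pair $(f,x)$ with the following properties.*

(a) *$f$ is convex and $1$-smooth, $\operatorname{supp}(x)\in\mathbb M$, $\|x\|\le2\sqrt n$, and $f(x)=0=\min f$.*

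(b) *$f(x+h)\ge\frac\mu2\|h\|^2$ whenever $h\in\mathcal C_\gamma$ or $|\operatorname{supp}(h)|\le qk$. In particular, $r_\gamma(x,\tau)\le\sqrt{2\tau/\mu}$.*

(c) *Any randomized algorithm making $Q$ value and gradient queries achieves $\|\hat x-x\|\le\sqrt k/3$ with probability at most $(Q+1)2^{-cn}$.*

*Proof.* Choose $\epsilon>0$ so small that

$$\epsilon\sqrt{2q+1}\le\frac12,\qquad\gamma_1:=\frac{2(1-\epsilon)}{1+\epsilon}>\gamma_0:=(1+\epsilon)\gamma.$$

Choose an integer $d$ with $d^{\epsilon^2/2}\ge16/\epsilon^2$, and let $\ell=\lceil d/\epsilon\rceil$.

*The instance.* For an integer $b\ge1$, take $bd$ disjoint paths of $\ell$ nodes, called teeth. Join their first nodes by a path, called the spine. Put $s=b\ell$, so that $n=ds$, and let $k=s+bd\le(1+\epsilon)s$.

Split the teeth into $b$ blocks of $d$ teeth. Choose one tooth from each block, uniformly and independently, and let $X$ be the indicator vector of their union. Let $K$ be the set of all $p$ in the convex hull of the possible values of $X$ that satisfy $\|p\|\le\epsilon\sqrt s$.

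*Claim: if an event $\mathcal E$ has probability at least $2^{-b}$, then $\mathrm E[X\mid\mathcal E]\in K$.* For an independent copy $X'$, the variable $\langle X,X'\rangle/\ell$ is binomial with parameters $b$ and $1/d$. A union bound gives

$$\Pr\big(\langle X,X'\rangle\ge\epsilon^2s/2\big)\le2^bd^{-\epsilon^2b/2}\le(\epsilon^2/2)\,4^{-b}.$$

Conditioning both copies on $\mathcal E$ multiplies this probability by at most $4^b$. Since $\langle X,X'\rangle\le s$,

$$\|\mathrm E[X\mid\mathcal E]\|^2=\mathrm E[\langle X,X'\rangle\mid X,X'\in\mathcal E]\le\epsilon^2s/2+\epsilon^2s/2.$$

This proves the claim. In particular, $K$ is nonempty.

Let $K_X=\operatorname{conv}(K\cup\{X\})$ and $f_X=\frac12\operatorname{dist}(\cdot,K_X)^2$, which is convex and $1$-smooth. We obtain $(f,x)$ by translating $(f_X,X)$ by the indicator vector of the spine. This makes the support connected, so (a) holds. Parts (b) and (c) are unaffected by a fixed translation, so we prove them for $(f_X,X)$.

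*Proof of (b).* The point of $K_X$ nearest to $X+h$ has the form $X+w$, where $w=t(p-X)$, $p\in K$ and $0\le t\le1$. We must bound $e=\|h-w\|$ below by a constant times $\|h\|$.

We have $\|p-X\|_1=2(s-\langle p,X\rangle)\ge2(1-\epsilon)s$ and $\|p-X\|\le(1+\epsilon)\sqrt s$. Hence $\|w\|_1\ge\gamma_1\sqrt s\,\|w\|$. If $h\in\mathcal C_\gamma$, then $\|h\|_1\le\gamma_0\sqrt s\,\|h\|$ by (3). Therefore

$$\gamma_1\sqrt s\,(\|h\|-e)\le\|w\|_1\le\gamma_0\sqrt s\,\|h\|+\sqrt n\,e,$$

which gives $e\ge(\gamma_1-\gamma_0)\|h\|/(2+\sqrt d)$.

If instead $|\operatorname{supp}(h)|\le qk$, let $T=\operatorname{supp}(h)\cup\operatorname{supp}(X)$. Then $|T|\le(2q+1)s$, so $\|p_T\|_1\le s/2$. Since $\|p\|_1=s$,

$$e\ge t\|p_{T^c}\|\ge\frac{ts}{2\sqrt n}\ge\frac{\|w\|}{4\sqrt d}.$$

Thus $\|h\|\le\|w\|+e\le(1+4\sqrt d)e$. In both cases the constant depends only on $\gamma$ and $q$.

*Proof of (c).* Fix the random bits of the algorithm. Run it for at most $Q$ queries on $f_0=\frac12\operatorname{dist}(\cdot,K)^2$, which does not depend on $X$.

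For a query $y$, let $z$ be its projection onto $K$. Then $\langle y-z,p-z\rangle\le0$ for all $p\in K$. So the conditional mean of $X$ on the event $\langle y-z,X-z\rangle>0$ cannot lie in $K$. By the claim, this event has probability less than $2^{-b}$. Outside it, $z$ is also the projection of $y$ onto $K_X$, so $f_X$ and $f_0$ have the same value and gradient at $y$.

Hence, except with probability $Q2^{-b}$, the runs on $f_X$ and $f_0$ coincide and return the same fixed vector $\hat x$. Any two values of $X$ within $\sqrt s/2$ of $\hat x$ have inner product at least $s/2>\epsilon^2s$. By the claim again, $\Pr(\|X-\hat x\|\le\sqrt s/2)<2^{-b}$. Finally, $\sqrt k/3\le\sqrt s/2$ and $b=n/(d\ell)$. ∎

### G. A fast variant for smooth costs

When $f$ is smooth, (7) can be replaced by the approximate Frank–Wolfe method of Zhou and Sun [12]. We use the two projections of [2], each of which takes time $O(|\mathbb E|\log^3n)$.

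- The head projection returns a connected set $\Omega$ with $|\Omega|\le2k+1$ and $\|g_\Omega\|\ge\|g\|_*/\sqrt{14}$.
- The tail projection returns a connected set $T$ with $|T|\le5k$ and $\|y-y_T\|\le\sqrt7\operatorname{dist}(y,\mathcal X)$.

We have not optimized the constants below.

**Theorem III.8.** *Let $f$ be differentiable, let $x\in\mathcal X$ with $\|x\|\le R$, and let $J=\lceil2^{22}L/\mu\rceil$. Assume one of the following.*

(i) *$f$ is convex, has $(240,\mu)$-cone growth at $x$, and satisfies $f(y+h)\le f(y)+\langle\nabla f(y),h\rangle+\frac L2\|h\|_{\mathbb M}^2$ for all $y,h$.*

(ii) *$f$, possibly nonconvex, satisfies $(\xi,\delta)$-WRSC on $\mathbb M^{4J+11}$, where $\mu=(1-\delta)/\xi$ and $L=(1+\delta)/\xi$.*

*Then $O(NL/\mu)$ gradients and projections yield $\hat x$, supported in a connected set of at most $5k$ nodes, with*

$$\|\hat x-x\|\le4\max\{2^{-N}R,\ 7680\|\nabla f(x)\|_*/\mu\}.$$

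*Proof.* Let $R_i=2^{-i}R$, $x^0=0$ and $\nu=\|\nabla f(x)\|_*$. Stage $i=0,\dots,N-1$ starts at $y_0=x^i$. For $t=0,\dots,J-1$, let $\Omega$ be the head projection of $g=\nabla f(y_t)$, and set

$$v_t=x^i-13R_i\,\frac{g_\Omega}{\|g_\Omega\|},\qquad y_{t+1}=y_t+\eta_t(v_t-y_t),\qquad\eta_t=\frac2{t+2}.$$

If $g=0$, take $v_t=x^i$. Let $x^{i+1}$ be the restriction of $y_J$ to its tail projection. If $\|x^{i+1}-x^i\|>\frac32R_i$, stop and return $x^i$. If no stage stops, return $x^N$.

By (4), the support of $x^i$ is covered by $10$ members of $\mathbb M$, and each $\Omega$ by $4$. So $x$ and all the $y_t$ are supported in one member of $\mathbb M^{4J+11}$. In case (ii), WRSC therefore supplies the convexity, growth and smoothness inequalities of (i) at every point where we use them.

Suppose that $\|x^i-x\|\le R_i$ and $R_i\ge7680\nu/\mu$. By (3), $\|x^i-x\|_{\mathbb M}\le\sqrt{11}R_i$. Since $13/\sqrt{14}>\sqrt{11}$, we have $\langle g,v_t\rangle\le\langle g,x\rangle$. All $v_t$ and $y_t$ lie within $26R_i$ of $x^i$ in the norm $\|\cdot\|_{\mathbb M}$. Thus $\Delta_t=f(y_t)-f(x)$ satisfies

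$$\Delta_{t+1}\le(1-\eta_t)\Delta_t+\tfrac12\eta_t^2L(52R_i)^2.$$

By induction, $\Delta_J\le2L(52R_i)^2/(J+2)\le\mu R_i^2/512$.

Let $h=y_J-x$, so that $\|h\|_{\mathbb M}\le30R_i$. If $h\notin\mathcal C_{240}$, then $\|h\|\le R_i/8$. Otherwise the calculation behind (6) gives $\|h\|\le480\nu/\mu+R_i/16\le R_i/8$. Hence $\|x^{i+1}-x\|\le(1+\sqrt7)R_i/8\le R_{i+1}$, and the stage does not stop.

Let $j$ be the first index with $R_j<7680\nu/\mu$, or $N$ if that comes first. The algorithm reaches $x^j$ with $\|x^j-x\|\le R_j$. Later stages move the iterate by at most $3R_j$ in total. ∎

## IV. Applications to Regression

We illustrate Theorem III.4 on two costs that WRSC does not cover. Let $\mathbb G$ have maximum degree $\Delta\ge2$. Let $\Gamma$ be an $m\times n$ matrix with independent standard Gaussian entries.

**Corollary IV.1.** *There are absolute constants $C_1,c_1>0$ such that, if $m\ge C_1(k\log\Delta+\log n)$, the following holds with probability at least $1-3e^{-c_1m}$. Fix any $x\in\mathcal X$ with $\|x\|\le R$, any noise vector $e$, and any $\varepsilon>0$. Run Graph-TR in the default setting with $\tau=\varepsilon/20$ and $6\alpha^NR\le\varepsilon$.*

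(a) *Let $u=\Gamma x+e+o$, where $o$ is arbitrary with at most $m/100$ nonzero entries. For $f(y)=\|\Gamma y-u\|_1$, we have $\|\hat x-x\|\le40\|e\|_1/m+\varepsilon$.*

(b) *Let $u=Ax+e$, where $A$ is any matrix with $\|Ah\|\ge\|\Gamma h\|$ for all $h$. For $f(y)=\|Ay-u\|$, we have $\|\hat x-x\|\le18\|e\|/\sqrt m+\varepsilon$.*

*Proof.* Let $K$ be the set of unit vectors in $\mathcal C_4$. Let $w=\mathrm E\sup_{h\in K}\langle g,h\rangle$, where $g$ is a standard Gaussian vector. Encoding connected sets by walks gives $|\mathbb M|\le1+n(\Delta+1)^{2k}$. By Gaussian concentration,

$$w\le4\,\mathrm E\|g\|_*\le4\big(\sqrt k+\sqrt{2\log|\mathbb M|}\big)\le\sqrt m/100$$

when $C_1$ is large. By [17, Lemma 2.1], with probability at least $1-2e^{-mt^2/2}$,

$$\sup_{h\in K}\Big|\|\Gamma h\|_1/m-\sqrt{2/\pi}\Big|\le4w/\sqrt m+t.$$

By [18] and Gaussian concentration, $\sup_{h\in K}\|\Gamma h\|\le(1+t)\sqrt m+w$ with probability at least $1-e^{-mt^2/2}$. Taking $t=0.05$, we get for all $h\in\mathcal C_4$

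$$\|\Gamma h\|_1\ge0.7m\|h\|,\qquad0.7\sqrt m\,\|h\|\le\|\Gamma h\|\le2\sqrt m\,\|h\|.$$

In (a), let $O=\operatorname{supp}(o)$. Then $\|(\Gamma h)_O\|_1\le0.2m\|h\|$, and so

$$f(x+h)-f(x)\ge\|\Gamma h\|_1-2\|(\Gamma h)_O\|_1-2\|e\|_1\ge0.3m\|h\|-2\|e\|_1.$$

In (b), $f(x+h)-f(x)\ge0.7\sqrt m\,\|h\|-2\|e\|$. Each inequality bounds $r_4(x,\tau)$, and Theorem III.4 gives the result. ∎

In (a) the cost is not differentiable. In (b) the restricted condition number can be arbitrarily large, since $A$ may consist of $\Gamma$ and any further rows.

## V. Related Work

**A. Structured sparse optimization.** Head and tail projections are due to Hegde, Indyk and Schmidt [2], [3]. They were extended to nonlinear costs in [1], [4], [5], always under two-sided curvature bounds. For plain sparsity, Axiotis and Sviridenko [8] reach the optimal objective value with a support larger by a factor of order the condition number. Lin, Mirrokni and Woodruff [9] show, under a small-set expansion hypothesis, that no sublinear power suffices. Our results do not conflict with theirs, since we bound estimation error and measure growth on a cone. For plain sparsity, one-sided cone conditions are standard in the analysis of the Lasso [10], and robustness to added rows is studied in [24]. We know of no earlier form of Theorem III.4 for connected subgraphs, or of the threshold at aperture $2$.

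**B. Origins of the techniques.** The norm $\|\cdot\|_{\mathbb M}$ is a latent group norm [11], and the variational form $\min_p\sum_vy_v^2/p_v$ comes from [13]. Penalties that subtract a Euclidean norm from such a norm were proposed for rank constraints in [19], [20]. Graph-Prox is close to the difference-of-convex iteration of Doan and Vavasis [19], who prove descent properties but not global recovery. Balancing a weakly convex penalty against restricted curvature appears in [21], and shrinking radii appear in [22]. The lower bound adapts the idea of hiding part of a convex body from an oracle, familiar from volume estimation [23].

## VI. Conclusion

For convex costs, estimation under a connectivity constraint needs no upper bound on curvature. Growth along a cone is enough, and the critical aperture for query complexity is exactly $2$. On general graphs, our polynomial-time guarantee needs an aperture above $\sqrt{12}$, and the range $(2,\sqrt{12}]$ remains open. So does the case of nonconvex costs that violate WRSC, which includes the relaxed Kulldorff and Poisson scan statistics used in [1].

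## References

[1] B. Zhou and F. Chen. Technical report: Graph-structured sparse optimization for connected subgraph detection. arXiv:1609.09864, 2016.

[2] C. Hegde, P. Indyk and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. ICML, 2015.

[3] C. Hegde, P. Indyk and L. Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2015.

[4] F. Chen and B. Zhou. Technical report: A generalized matching pursuit approach for graph-structured sparsity. arXiv:1612.03364, 2016.

[5] B. Zhou, F. Chen and Y. Ying. Stochastic iterative hard thresholding for graph-structured sparsity optimization. ICML, 2019.

[6] P. Jain, A. Tewari and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NIPS, 2014.

[7] P. Jain, N. Rao and I. Dhillon. Structured sparse regression via greedy hard-thresholding. NIPS, 2016.

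[8] K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. ICML, 2022.

[9] H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[10] S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.*, 2012.

[11] L. Jacob, G. Obozinski and J.-P. Vert. Group lasso with overlap and graph lasso. ICML, 2009.

[12] B. Zhou and Y. Sun. Approximate Frank–Wolfe algorithms over graph-structured support sets. ICML, 2022.

[13] C. Micchelli, J. Morales and M. Pontil. Regularizers for structured sparsity. *Adv. Comput. Math.*, 2013.

[14] J. Bang-Jensen, A. Frank and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 1995.

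[15] I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. SODA, 2015.

[16] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[17] Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete Comput. Geom.*, 2014.

[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[19] X. V. Doan and S. Vavasis. Low-rank matrix recovery with Ky Fan 2-k-norm. arXiv:1904.05590, 2019.

[20] F. Andersson, M. Carlsson and C. Olsson. Convex envelopes for fixed rank approximation. *Optim. Lett.*, 2017.

[21] P.-L. Loh and M. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *JMLR*, 2015.

[22] A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. NIPS, 2012.

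[23] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete Comput. Geom.*, 1987.

[24] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002, 2022.
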